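# Minimum Precision of Training Data for Margin Hyperplane Classifiers: The Trade-off Between Bits and Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many bits per feature the training data of a margin classifier must have. Training proceeds in $r$ rounds. Each example is quantized once by an arbitrary vector quantizer, which may be redesigned between rounds. For data in the unit ball of $\mathbb R^D$ with margin $\gamma$, and for sample sizes $n$ from polynomial to exponential, the minimum precision is
$$\frac1r\log_2\frac1{\gamma\sqrt D}\ \pm\ O(\log\log n)\quad\text{bits per feature.}$$
The lower bound covers all quantizers, dithers, learners and output classifiers. The upper bound outputs a hyperplane that keeps a constant fraction of the margin. The same law, with $\varepsilon\gamma$ in place of $\gamma$, governs training a support vector machine to excess risk $\varepsilon$ on non-separable data. At one bit per feature and constant error, separable data require $\Theta(1+\log(1/(\gamma\sqrt D))/\log\log n)$ rounds.

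**Index Terms**—Precision, quantized training data, dithering, support vector machines, rounds of interaction.

## I. Introduction

On a sensor or an edge device, an example is quantized before the learner sees it, and the original is then lost. The precision of this step sets the cost of storing and transmitting the training set.

Sakr, Kim and Shanbhag [1] gave sufficient precisions for evaluating a margin hyperplane classifier and for updating its weights. For training, they keep the input precision prescribed for inference, and they suggest that dithering could lower it. There are two reasons to hope for a reduction. A learner can average quantization noise over many examples. It can also use what it has learned to recalibrate the quantizer. We determine what these two resources are worth.

For least squares, averaging suffices, even with one-bit quantizers [2], [3]. For the hinge loss, the authors of [2] found that quantization introduces a bias, which they control by refetching examples at full precision. Dagan and Feldman [4] showed that there is a real obstacle. Without feedback, in high dimension, learning with margin $\gamma$ requires either $\Omega(\gamma^{-0.39})$ bits per example or $\exp(\Omega(\gamma^{-0.39}))$ examples. Their bound concerns one round and far less than one bit per feature. They noted that known methods need polynomially many rounds, and left open whether a few rounds suffice. We settle the communication-limited form of this question for linear models, when messages carry at least one bit per feature.

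A gain of $B$ bits of accuracy per round also appears in quantized gradient descent on smooth, strongly convex functions [5]. There, one encoder knows the whole objective and sends one message per round. In our setting, a single round carries many more bits than are needed to describe the classifier, so counting bits gives no useful lower bound.

### A. Contributions

Let $\Lambda=\log_2(1/(\gamma\sqrt D))$. With the conventions of [1], namely features in $[-1,1]$ and functional margin one, $\Lambda=\log_2\|w\|$. The geometric bound of [1] asks for about $\Lambda+\frac12\log_2D$ input bits, and its probabilistic bound for about $\Lambda$.

We prove that $r$ rounds divide $\Lambda$ by $r$, and that all other techniques together save only $O(\log\log n)$ further bits. Theorem 1 is the lower bound. Theorem 2 gives the matching scheme for arbitrary data and every convex Lipschitz loss. Theorem 3 sharpens it for separable data and works down to one bit per feature.

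Several ingredients are borrowed. Moment matching along a hidden direction comes from [6], and moment matching at the edge of a support from [4]. The second-moment treatment of random projections follows [7]. Quantizers with a prescribed noise law are known as channel simulation [8], [9]. Our use of the Brascamp–Lieb inequality follows Ball's volume-ratio argument [10]. Elimination guided by an optimal design is familiar from linear bandits [11]. Theorem 3 uses deconvolution [12] and a power of the Kaiser window's transform [13].

The new ingredients are a nested hard distribution that reveals only one block of digits of the hyperplane per round, and two recalibration schemes whose gain per round loses no power of $D$.

Section II defines the model. Sections III and IV give necessary and sufficient precisions, and Section V combines them. Section VI concludes. The longer proofs are in the appendices.

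## II. Background

### A. The Training Problem

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^D$. Examples $(x,y)\in\mathbb B\times\{\pm1\}$ are drawn independently from an unknown distribution. We write $z=yx$ and treat a bias as a constant feature. Fix $0<\gamma\le1/4$ and $0<\varepsilon\le1/100$. We study two tasks.

- **Separable task.** Some unit vector $w^*$ satisfies $z\cdot w^*\ge\gamma$ almost surely. The learner must output a classifier, of any form, with error at most $\varepsilon$.
- **Soft-margin task.** The distribution is arbitrary. The learner must minimize, to within $\varepsilon$,
$$F(w)=\mathbb E\,\ell(z\cdot w)+J(w)\qquad\text{over }\|w\|\le1/\gamma .\tag{1}$$
Here $\ell$ is convex and 1-Lipschitz, $J:\mathbb R^D\to\mathbb R$ is convex, and both are known. The support vector machine uses the hinge loss $\ell(t)=(1-t)_+$.

Error and risk are measured on unquantized examples.

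### B. Training from Quantized Data

**Definition 1.** An *$r$-round scheme with precision $B_X$* splits $n$ examples into $r$ batches of predetermined sizes. Example $i$ is replaced by a message $q_i(x_i,y_i)\in\{0,1\}^{B_XD}$. The measurable map $q_i$ may depend on a shared random seed and on all messages from earlier batches. The output is a function of the seed and the messages.

The definition includes fixed-point and floating-point formats, stochastic rounding, subtractive dithering, random projections and quantized per-example gradients.

Let $B^*_{\rm sep}$ be the least integer $B_X\ge1$ for which some scheme solves the separable task with probability at least $0.9$ on every admissible distribution. Define $B^*_{\rm soft}$ likewise for the hinge loss with $J=0$.

We write $N=\ln n$, and $C$ denotes an absolute constant that may change between occurrences. Unless stated otherwise, we assume
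$$\Big(\frac{Dr}{\varepsilon\gamma}\Big)^{C_0}\le n\le e^{D/10},\tag{2}$$
where $C_0$ is a sufficiently large absolute constant.

### C. Standard Tools

**Fact 1 (John [14]).** Let $\bar w+M\mathbb B$, with $M$ symmetric positive definite, be the ellipsoid of least volume containing a convex body $K$. There are finitely many unit vectors $u_i$ and weights $c_i>0$ such that $\bar w+Mu_i\in K$, $\sum_ic_iu_i=0$, and
$$\sum_ic_iu_iu_i^T=I.\tag{3}$$
In particular, $\sum_ic_i=D$.

**Fact 2 (geometric Brascamp–Lieb inequality [10]).** If unit vectors $u_i$ and weights $c_i>0$ satisfy (3), and $f\ge0$ is integrable, then
$$\int_{\mathbb R^D}\prod_if(u_i\cdot v)^{c_i}\,dv\le\Big(\int_{\mathbb R}f\Big)^D.$$

**Fact 3 (symmetrization and contraction [15]).** Let $(V_i,f_i)$, $i\le m$, be i.i.d. pairs, where $V_i$ is a vector and $f_i$ is a 1-Lipschitz function with $f_i(0)=0$. Then
$$\mathbb E\sup_{\|a\|\le1}\Big|\frac1m\sum_if_i(V_i\cdot a)-\mathbb Ef_1(V_1\cdot a)\Big|\le4\sqrt{\mathbb E\|V_1\|^2/m}.$$

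## III. Necessary Precision

**Theorem 1 (Lower Bound for All Quantizers).** *Let $\gamma>0$ and $\max\{15,r,1/\gamma\}\le n\le e^{D/10}$. Suppose that*
$$1\le B_X\le\frac\Lambda r-\Big(2-\frac1{2r}\Big)\log_2N-\log_2r-C.\tag{4}$$
*Then every $r$-round scheme with precision $B_X$ has expected error at least $1/5$ on some distribution that is separable with margin $\gamma$. This distribution can be taken to have last feature zero. Assumption (2) is not needed.*

*Proof.* See Appendix A. ∎

The hard separator has the form $u_1+\rho u_2+\dots+\rho^{r-1}u_r$, with independent random vectors $u_j$ and $\rho\approx2^{-B_X}/(rN^2)$. Most examples lie very close to it. At each scale, a few correctly labeled examples cancel the effect of all finer scales on the low-order moments. The quantizer of round $j$ is designed without knowledge of $u_j$, so it conveys little beyond these moments. Thus $u_{j+1}$ stays hidden for one more round.

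**Corollary 1.1 (Lower Bound for the Hinge Loss).**
$$B^*_{\rm soft}\ge\frac1r\log_2\frac1{\varepsilon\gamma\sqrt D}-2\log_2N-\log_2r-C.$$

*Proof.* Put $\beta=60\varepsilon$ and $\gamma'=4\beta\gamma$. Let $z'$ have last coordinate zero and be separated with margin $\gamma'$ by a unit vector $w'\perp e_D$. Let $z$ equal
$$z'/2+2\gamma(1-\beta)e_D,\qquad-2\gamma e_D,\qquad2\gamma e_D$$
with probabilities $1/6$, $1/3$ and $1/2$, respectively. With $o=2\gamma w_D$, the hinge risk is
$$F(w)=\tfrac16\mathbb E\big(1-(1-\beta)o-z'\cdot w/2\big)_++\tfrac13(1+o)_++\tfrac12(1-o)_+ .$$
This decreases in $o$ for $o<1$ and increases for $o>1$. Hence
$$F(w)\ge\tfrac23+10\varepsilon\Pr\{z'\cdot w\le0\}.$$
The feasible point $(w'+e_D)/(2\gamma)$ attains $2/3$. So excess risk at most $\varepsilon$ implies error at most $1/10$ on $z'$.

A scheme for $z$ can be run on samples of $z'$ by letting the seed choose among the three cases. A successful scheme would then have expected error at most $0.19$ on $z'$. Apply Theorem 1 with margin $\gamma'$. ∎

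## IV. Sufficient Precision

### A. A Recalibrated Quantizer

A *frame* consists of a symmetric positive definite matrix $M$, unit vectors $u_i$ and weights $c_i$ satisfying (3). It defines the norm
$$\|z\|_M=\frac1D\sum_ic_i|z\cdot Mu_i|.$$
Since $\|Mz\|^2=\sum_ic_i(u_i\cdot Mz)^2\le\|Mz\|\sum_ic_i|u_i\cdot Mz|$, we have
$$\|Mz\|\le D\|z\|_M.\tag{5}$$
Let $s=s(z)$ be the smallest integer power of two that is at least $\max\{\|z\|_M,1/n\}$. It acts as a shared floating-point scale.

**Proposition 1.** *Let $B_X\ge1$ and $\bar w\in\mathbb B$, and fix a frame with $\|z\|_M\le1$ on $\mathbb B$. There is a $B_XD$-bit quantizer from which the learner recovers $s$, the value $z\cdot\bar w$ to within $1/n$, and*
$$\hat z=z+\sigma sM^{-1}G,\qquad\sigma=2^{7-B_X},\tag{6}$$
*where $G\sim\mathcal N(0,I)$ is independent of $z$. Recovery fails only on an overflow event of probability at most $n^{-2}$.*

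*Proof.* The vector $b=Mz/s$ lies in $\mathcal S=\{b:\sum_ic_i|u_i\cdot b|\le D\}$. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$, and put
$$p(v)=\sup_{b\in\mathcal S}\varphi(v-b),\qquad Z=\int p .$$
Define $h(t)=\min_a\{(t-a)^2/(2\sigma^2)+|a|/4\}$. It equals $t^2/(2\sigma^2)$ for $|t|\le\sigma^2/4$ and grows with slope $1/4$ beyond that. So $\int e^{-h}\le\sqrt{2\pi}\sigma+8$. By (3), every $b\in\mathcal S$ satisfies
$$\frac{\|v-b\|^2}{2\sigma^2}\ge\sum_ic_ih(u_i\cdot v)-\frac D4 .$$
Fact 2 therefore gives
$$Z\le\Big[e^{1/4}\Big(1+\frac8{\sqrt{2\pi}\,\sigma}\Big)\Big]^D\le2^{(B_X-1/2)D}.$$

The seed supplies independent candidates $v_1,v_2,\dots$ with density $p/Z$. The encoder accepts $v_k$ with probability $\varphi(v_k-b)/p(v_k)$ and sends the first accepted index. Each trial succeeds with probability $1/Z$, and the accepted vector $v$ has law $\mathcal N(b,\sigma^2I)$. Set $\hat z=sM^{-1}v$.

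Give the index $B_XD-\lceil D/4\rceil$ bits. By (2), $2^{D/4}\ge n^{1.7}$, so the overflow probability is at most $\exp(-2^{D/4-1})\le n^{-2}$. The remaining bits hold $s$ and the rounded value of $z\cdot\bar w$, which together take at most $(2n+1)(1+\log_2n)\le n^{1.7}$ values. ∎

The noise in (6) is proportional to a *mean absolute* score. This can be smaller than the root mean square score by a factor of $\sqrt D$, yet Fact 2 shows that using it costs only $O(1)$ bits per feature. Both schemes below depend on this.

We use independent parts of the seed for different examples and batches of size $m=\lfloor n/r\rfloor$. We analyze the quantizer with an unlimited index, which changes the outcome with probability at most $1/n$.

### B. Soft-Margin Training

**Theorem 2 (Upper Bound for Convex Losses).** *Let $B_X\ge\frac12\log_2N+15$. For every objective (1), there is an $r$-round scheme with precision $B_X$ whose output satisfies, with probability at least $0.9$,*
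$$F(\hat w)-\min F\le\frac{\big(2^{14-B_X}\sqrt N\big)^r}{\gamma\sqrt D}+\frac C\gamma\sqrt{\frac{Dr^3}n}.\tag{7}$$

*Proof.* See Appendix B. ∎

In each round, the learner computes the empirical risk of the dequantized examples and keeps its near-minimizers. The smallest ellipsoid containing them supplies the next frame. The convergence in (7) is geometric, although neither smoothness nor strong convexity is assumed.

### C. Separable Training

For separable data, the learner can also invert part of the noise in (6).

**Theorem 3 (Upper Bound for Separable Data).** *Let $\Lambda\ge0$ and*
$$B_X\ge\max\Big\{1,\ \frac\Lambda r-\frac32\log_2N+2\log_2\ln\frac{4r}\varepsilon+C\Big\}.\tag{8}$$
*There is an $r$-round scheme with precision $B_X$ that, with probability at least $0.9$, outputs a unit vector $\hat w$ with $\Pr\{z\cdot\hat w<\gamma/4\}\le\varepsilon$.*

*Proof.* See Appendix C. ∎

Since the output keeps margin $\gamma/4$ on all but an $\varepsilon$ fraction of the data, the inference precisions of [1] apply to it.

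## V. Precision vs. Rounds Trade-offs

### A. The Minimum Precision

**Theorem 4 (Minimum Precision of Training Data).** *Under (2), whenever the logarithm in the leading term is nonnegative,*
$$B^*_{\rm sep}=\frac1r\log_2\frac1{\gamma\sqrt D}\pm O(\log\log n),\qquad B^*_{\rm soft}=\frac1r\log_2\frac1{\varepsilon\gamma\sqrt D}\pm O(\log\log n).$$
*The implied constants are absolute.*

*Proof.* The upper bounds follow from Theorems 3 and 2. Indeed, (2) gives $\ln(4r/\varepsilon)\le N$ and makes the last term of (7) at most $\varepsilon/2$.

A successful scheme for the separable task has expected error below $1/5$. So for $r\le N$, the lower bounds follow from Theorem 1 and Corollary 1.1. For $r>N$, both leading terms are below one by (2). ∎

**Corollary 4.1 (Minimum Number of Rounds).** *Let $\Lambda>0$, $B_X\ge1$ and $(D/(\varepsilon\gamma))^{2C_0}\le n\le e^{D/10}$, with $n$ larger than a constant depending on $\varepsilon$. The least number of rounds $r^*$ that solves the separable task satisfies*
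$$\frac\Lambda{B_X+3\log_2N+C}\le r^*\le\Big\lceil\frac\Lambda{B_X+\log_2N}\Big\rceil .$$

*Proof.* Let $r$ be the right-hand side. Then $r\le\Lambda+1\le\min\{1/\gamma,N\}$, so (2) holds. For large $n$ we have $\frac12\log_2N\ge2\log_2\ln(4N/\varepsilon)+C$, so (8) holds too. Hence $r^*\le r\le N$, and Theorem 1 gives the lower bound. ∎

### B. Discussion

We draw three conclusions.

1. Recalibration changes the leading term. For $\gamma=D^{-a}$ with fixed $a>1/2$, fixed $r$ and $\varepsilon$, and polynomial $n$, the minimum precision is $((a-\frac12)/r+o(1))\log_2D$. One recalibration halves it.
2. Additional data change only the second-order term. For $r=1$ and fixed $\varepsilon$, (4) and (8) give $B^*_{\rm sep}=\max\{1,\Lambda-\frac32\log_2\ln n\}\pm O(1)$. This is the limit of the dithering proposed in [1].
3. Reading each example once at $B_X$ bits over $r$ rounds is, to leading order, as useful as reading every example at $rB_X$ bits in one round.

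The results are information-theoretic. The encoder of Proposition 1 takes exponential time, we make no efficiency claim for the learners, and the constants are not optimized. For $r\ge2$, the coefficients of $\log_2N$ in (4) and (8) do not match, although they differ by less than $1/2$.

## VI. Conclusion

For margin hyperplane classifiers, the product of the training-data precision and the number of rounds is fixed, to leading order, by the margin and the dimension. The same holds for the soft-margin objective once the target accuracy is included. It remains to attain this limit in polynomial time and to find the exact second-order term for two or more rounds.

## Appendix A: Proof of the Lower Bound

Notation introduced in an appendix is local to it. Write $B=B_X$ and set
$$d=D-3,\quad\delta=2^{-B-4},\quad k=\lceil4N\rceil,\quad\eta=\frac1{10r},\quad R=6\sqrt N,$$
$$\rho=\frac\delta{12000\,rk^2},\quad b=\rho R,\quad A=\frac{24k^2b}\eta,\quad A'=A+4b,\quad\tau=\frac{\rho^{r-1}b}2 .$$
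Then $d\ge8N$, $\rho\le1/2$, $b\le1$ and $A'\le\delta\sqrt N/8$. For large enough $C$, condition (4) gives
$$2^B\le1/\gamma\le n,\qquad\tau=3\sqrt N\rho^r\ge35\gamma\sqrt d .\tag{9}$$

**Step 1: Masking a point mass.** Let $a_0<\dots<a_k$ be the extrema of the Chebyshev polynomial $T_k$ on $[-1,1]$, mapped affinely to $[4b,4b+A]$. Let $L_i$ be the Lagrange basis for these nodes.

For $v<4b$, the sign of $L_i(v)$ is $(-1)^i$, and $|L_i(v)|$ decreases in $v$. Interpolating $T_k$ gives $\sum_i|L_i(v)|=T_k(1+2(4b-v)/A)$. Using $T_k(1+t)\le\cosh(k\sqrt{2t})$, we obtain
$$\sum_i\sup_{|v|\le2b}|L_i(v)-L_i(0)|\le\sum_i\big(|L_i(-2b)|-|L_i(2b)|\big)\le\cosh\sqrt\eta-1\le\eta .$$
Choose numbers $\pi_i$ that sum to $\eta$ and dominate these suprema. Put
$$m_i(v)=\pi_i-(1-\eta)\big(L_i(v)-L_i(0)\big).$$
For $|v|\le2b$ and $y=\pm1$, let $\mathcal M^y_v$ place mass $1-\eta$ at $v$ and mass $m_i(yv)$ at each point $ya_i$. We call the latter points *masks*.

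This is a probability measure on $[-A',A']$. Its mask weights are polynomials in $v$ of degree at most $k$. For every polynomial $f$ of degree at most $k$,
$$\int f\,d\mathcal M_v^y=(1-\eta)f(0)+\sum_i\pi_if(ya_i),\tag{10}$$
which does not depend on $v$.

**Step 2: The hard distributions.** Draw $u_1,\dots,u_r$ independently from $\mathcal N(0,I_d/d)$ conditioned on $\|u_j\|\le2$, an event of probability at least $3/4$. Draw a uniform sign $\chi$. These are the hidden parameters.

To generate an example, draw independently a uniform label $y$, a uniform $g\in[-1,1]^d$, and a variable $\zeta$ with the triangular density $K$ on $[-\tau,\tau]$. Let $p_1=u_1\cdot g$. For $j\ge2$, let $p_j$ be $u_j\cdot g$ clipped to $[-R,R]$. Starting from $v_r=(\chi+y)b$, generate
$$t_j\sim\mathcal M^y_{v_j}\quad(j=r,\dots,1),\qquad v_{j-1}=\rho(t_j-p_j)\quad(j\ge2).$$
This is well defined because $|v_{j-1}|\le\rho(A'+R)\le2b$. Finally set
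$$x_0=t_1-p_1+\zeta,\qquad x=\frac{(g,x_0,1,0)}{7\sqrt d}.$$
We have $|x_0|\le6\sqrt d$, so $x\in\mathbb B$.

Call this law $\tilde P$. Let $P$ be $\tilde P$ conditioned on $|u_j\cdot g|\le R$ for all $j\ge2$. Hoeffding's inequality gives
$$\Pr_g\{|u_j\cdot g|>R\}\le2n^{-4},\qquad\mathrm{TV}(P,\tilde P)\le2n^{-3}.\tag{11}$$

**Step 3: Margin and ambiguity.** Let
$$f=x_0+\sum_{j=1}^r\rho^{j-1}u_j\cdot g-\rho^{r-1}\chi b.$$
Under $P$ no clipping occurs. If no mask is drawn, then $f=\rho^{r-1}yb+\zeta$, so $yf\ge\tau$. Otherwise let $j$ be the smallest level at which a mask is drawn. Then
$$x_0+\sum_{i\le j}\rho^{i-1}u_i\cdot g=\rho^{j-1}t_j+\zeta,\qquad yt_j\ge4b,$$
and hence $yf\ge\rho^{j-1}(4b-2\rho R-b)-\tau\ge\tau$.

As a linear form in $(g,x_0,1)$, $f$ has norm at most $5$. By (9), $P$ is separable with margin $\tau/(35\sqrt d)\ge\gamma$.

With probability $\frac12(1-\eta)^r\ge0.45$, no mask is drawn and $y=-\chi$. On this event $v_r=0$, so the law of $x$ does not depend on $\chi$. Therefore, for fixed $u=(u_1,\dots,u_r)$, every classifier $h$ satisfies
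$$\mathrm{err}_{u,+1}(h)+\mathrm{err}_{u,-1}(h)\ge0.45.\tag{12}$$

**Step 4: Every quantizer blurs a random projection.** Let $q$ be a function on $[-1,1]^d$ with at most $2^{BD}$ values. Let $a$ be a complex function with $|a|\le1$, and let $U\sim\mathcal N(0,I_d/d)$. We claim that for every real $\xi$,
$$\mathbb E_U\sum_\mu\Big|\mathbb E_g\big[\mathbf 1\{q(g)=\mu\}\,a(g)e^{i\xi U\cdot g}\big]\Big|\le\big(e^{-\xi^2\delta^2/2}+n^{-8}\big)^{1/2}.\tag{13}$$

Let $g'$ be a conditionally independent copy of $g$ given $q(g)$. By Cauchy–Schwarz, the square of the left side is at most
$$\mathbb E\big[a(g)\overline{a(g')}e^{i\xi U\cdot(g-g')}\big]\le\mathbb E\,e^{-\xi^2\|g-g'\|^2/(2d)}.$$
A ball of radius $\delta\sqrt d$ has probability at most $(\delta\sqrt{2\pi e}/2)^d$ under the law of $g$. Summing over the cells of $q$ and using (9),
$$\Pr\{\|g-g'\|\le\delta\sqrt d\}\le2^{BD}(2.07\,\delta)^d\le n^3e^{-2d}\le n^{-8}.$$
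This proves (13).

**Step 5: One round reveals one level.** Let $\tilde P_j$ be the law obtained by starting the recursion of Step 2 at level $j$ with $v_j=0$. It depends only on $u_1,\dots,u_j$.

Fix a quantizer $q$, the sign $\chi$, and all $u_i$ with $i\ne j$. Write $q(P)$ for the law of the message. We claim that
$$\mathbb E_{u_j}\mathrm{TV}\big(q(P),q(\tilde P_j)\big)\le5n^{-3}.\tag{14}$$

Given $(g,y)$, let $\nu$ be the law of $t_j$ under $\tilde P$, minus $\mathcal M_0^y$. This signed measure does not depend on $u_j$. It is supported on $[-A',A']$, has total absolute mass at most $2$, and annihilates polynomials of degree at most $k$ by (10).

Apply one step of the recursion to $\nu$. The masks receive zero mass, because their weights are polynomials of degree at most $k$ in $t_j$. What remains is $1-\eta$ times an affine image of $\nu$, which again annihilates such polynomials. By induction, the difference $\tilde P-\tilde P_j$ in the variable $x_0$ is $(1-\eta)^{j-1}$ times the image of $\nu$ under
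$$t\mapsto\rho^{j-1}(t-p_j)-S,\qquad S=\sum_{i<j}\rho^{i-1}p_i,$$
convolved with $K$.

Replace $p_j$ by $u_j\cdot g$ in this expression. By (11), this changes the joint signed measure by absolute mass at most $8n^{-4}$. The new measure is supported on $|x_0|\le6\sqrt d$. Apart from the factor $(1-\eta)^{j-1}\le1$, its density in $x_0$ is
$$\frac1{2\pi}\int\hat K(\omega)\,e^{i\omega(x_0+S)}\,\hat\nu(\xi)\,e^{i\xi u_j\cdot g}\,d\omega,\qquad\xi=\rho^{j-1}\omega,$$
where $\hat\nu(\xi)=\int e^{-i\xi t}\nu(dt)$. Note that $\hat K\ge0$ and $\frac1{2\pi}\int\hat K=1/\tau$.

For fixed $(x_0,y,\omega)$, the quantizer is a function of $g$ alone. Consider
$$\sum_\mu\Big|\mathbb E_g\big[\mathbf 1\{q=\mu\}\,e^{i\omega S}\hat\nu(\xi)e^{i\xi u_j\cdot g}\big]\Big|.$$

- If $|\xi|\le4\sqrt N/\delta$, then $|\xi|A'\le N/2$. Taylor's theorem gives $|\hat\nu(\xi)|\le2(N/2)^{k+1}/(k+1)!\le2n^{-4}$, which bounds the sum.
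- If $|\xi|>4\sqrt N/\delta$, apply (13) with $a=e^{i\omega S}\hat\nu(\xi)/2$. The conditioning on $\|u_j\|\le2$ costs a factor of at most $4/3$. The expected sum is at most $\frac43\cdot2\sqrt2\,n^{-4}\le4n^{-4}$.

Integrating over $\omega$ and $x_0$ multiplies this bound by $12\sqrt d/\tau\le n$. So the expected $\ell_1$ distance between $q(\tilde P)$ and $q(\tilde P_j)$ is at most $4n^{-3}+8n^{-4}$. Halving this and adding (11) proves (14).

**Step 6: All rounds.** Fix the seed. Compare the real run with a reference run in which batch $j$ is drawn from $\tilde P_j$. Given $u$, the reference run does not depend on $\chi$. By (12), its output has average error at least $0.225$.

Couple the two runs one message at a time. The distance between their transcripts is at most the sum, over all examples, of the distance between the two laws of the next message, averaged over the history of the reference run.

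In the reference run, the messages before round $j$ depend only on $u_1,\dots,u_{j-1}$. Conditional on these messages, on $\chi$ and on the other $u_i$, the vector $u_j$ keeps its original law, while the quantizers of round $j$ are fixed. So (14) applies to each term, and the average distance is at most $5n^{-2}$.

The real run thus has average error at least $0.225-5n^{-2}\ge1/5$. After averaging over the seed, some $(u,\chi)$ attains this bound. ∎

## Appendix B: Proof for Convex Losses

Replacing $\ell(t)$ by $\gamma\ell(t/\gamma)$ and $J(w)$ by $\gamma J(w/\gamma)$ reduces the problem to weights in $\mathbb B$. It multiplies excess risks by $\gamma$. Let $w^*\in\mathbb B$ be a minimizer and $F^*=F(w^*)$. Set
$$\lambda=17\sigma\sqrt N,\quad\Delta=400\,r\sqrt{D/m},\quad\alpha_0=D^{-1/2},\quad\alpha_j=4\lambda\alpha_{j-1}+6\Delta .$$
The hypothesis gives $\sigma\le1$ and $4\lambda\le2^{14-B_X}\sqrt N\le1/2$.

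**Step 1: The scheme.** Start with $\bar w=0$, $M=I$, and the vectors $\pm e_i$ with weights $1/2$. In round $j$, quantize the batch by Proposition 1. On the set $\Omega=\mathbb B\cap(\bar w+3M\mathbb B)$, form
$$\hat F(w)=\frac1m\sum_i\ell\big([z_i\cdot\bar w]+\hat z_i\cdot(w-\bar w)\big)+J(w),$$
where brackets denote the rounded value. Let
$$K_j=\Big\{w\in\Omega:\hat F(w)\le\min_\Omega\hat F+2\lambda\alpha_{j-1}+3\Delta\Big\}.$$
This is a convex body, and Fact 1 applied to it supplies the next center and frame. After round $r$, output any point of $K_r$.

Let $W$ be the random point that equals $\bar w+Mu_i$ with probability $c_i/D$. Then $W\in\mathbb B$, $\mathbb EW=\bar w$, and
$$\|z\|_M=\mathbb E|z\cdot(W-\bar w)|\le\big(\mathbb E(z\cdot W)^2\big)^{1/2}\le1.$$
So Proposition 1 always applies.

**Step 2: Statistical error.** For $w=\bar w+Mu\in\Omega$, define
$$\tilde F(w)=\mathbb E\,\ell(z\cdot w+\sigma s\,G\cdot u)+J(w).$$
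Jensen's inequality gives $\tilde F\ge F$. Apply Fact 3 with $V=\sqrt2(z,3\sigma sG)$, $a=(w,u/3)/\sqrt2$ and $f=\ell-\ell(0)$. Including the rounding error, we get $\mathbb E\sup_\Omega|\hat F-\tilde F|\le20\sqrt{D/m}$, conditional on the past.

By Markov's inequality, with probability at least $0.95$ we have $\sup_\Omega|\hat F-\tilde F|\le\Delta$ in every round. Assume this from now on.

**Step 3: Quantization noise is dominated by weight noise.** If $\mathbb EX=0$ and $\mathbb E|X|\ge2a\ge0$, then
$$\tfrac12\big(\ell(t+a)+\ell(t-a)\big)\le\mathbb E\,\ell(t+X).\tag{15}$$
To see this, subtract from $\ell(t+\cdot)$ a supporting line at $0$. This leaves a convex $f\ge0$ with $f(0)=0$. Both $X_+$ and $X_-$ have mean at least $a$, so
$$\mathbb Ef(X)=\mathbb Ef(X_+)+\mathbb Ef(-X_-)\ge f(a)+f(-a),$$
which implies (15).

Fix $z$ and take $X=\lambda z\cdot(W-\bar w)$, so that $\mathbb E|X|=\lambda\|z\|_M$. The noise $\sigma s\,G\cdot u$ has the law of $\sigma s\|u\|g$, with $g$ standard normal and $\|u\|\le3$.

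Suppose $\|z\|_M\ge1/n$, so that $s\le2\|z\|_M$. On the event $|g|\le\sqrt{2N}$, the noise has magnitude at most $\lambda\|z\|_M/2$, and (15) applies conditionally on $|g|$. On the complement, we use the Lipschitz bound together with $\ell(t)\le\mathbb E\ell(t+X)$. This costs at most $\mathbb E[3|g|;|g|>\sqrt{2N}]\le3/n$.

If $\|z\|_M<1/n$, then $s\le2/n$ and the Lipschitz bound costs at most $6/n$. Averaging over $z$ and applying Jensen's inequality to $J$, we obtain
$$\tilde F(w)\le\mathbb E_WF\big(w+\lambda(W-\bar w)\big)+\Delta\qquad(w\in\Omega).\tag{16}$$

**Step 4: Induction.** We show that after round $j$:

(a) every $w\in K_j$ has $F(w)\le F^*+\alpha_j$;

(b) the new set $\Omega$ contains $w^*$.

It suffices to find $w',w''$ in the set $\Omega$ of round $j$ such that
$$w^*=2w'-w'',\qquad\max\{\tilde F(w'),\tilde F(w'')\}\le F^*+2\lambda\alpha_{j-1}+\Delta.\tag{17}$$
Indeed, $\min_\Omega\hat F\ge F^*-\Delta$, so (17) places both points in $K_j$. They therefore lie in the new ellipsoid, and $2w'-w''$ lies in its threefold dilation. This proves (b). For $w\in K_j$,
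$$F(w)\le\hat F(w)+\Delta\le\hat F(w')+2\lambda\alpha_{j-1}+4\Delta\le F^*+4\lambda\alpha_{j-1}+6\Delta,$$
which proves (a).

In round 1, we have $\|z\|_M\le D^{-1/2}$ and $s\le2D^{-1/2}$. So $\tilde F(w^*)\le F^*+2\sigma D^{-1/2}$, and $w'=w''=w^*$ satisfies (17).

For $j\ge2$, let $w_\mu=(1-\mu)w^*+\mu\bar w\in\Omega$, and take $w'=w_\lambda$ and $w''=w_{2\lambda}$. Then $w^*=2w'-w''$. For $\mu\in\{\lambda,2\lambda\}$,
$$w_\mu+\lambda(W-\bar w)=(1-\mu)w^*+\lambda W+(\mu-\lambda)\bar w$$
is a convex combination, and $W,\bar w\in K_{j-1}$. Its risk is therefore at most $F^*+\mu\alpha_{j-1}$. Now (16) gives (17).

Finally, $\alpha_r\le(4\lambda)^rD^{-1/2}+12\Delta$. Dividing by $\gamma$ proves (7). ∎

## Appendix C: Proof for Separable Data

Unused bits can be discarded, so take $B_X$ to be the least integer satisfying (8). Put
$$\eta=\frac\varepsilon{4r},\quad L=\ln\frac1\eta,\quad\tau=\frac{\sqrt N}{14\sigma},\quad A=\frac N{30\tau},\quad\theta=\frac{4L^2}{\tau^2A}=\frac{1680L^2\sigma}{N^{3/2}}.$$
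By (2), $N\ge85L$, so $\theta\le A/2$. By (8), for large enough $C$,
$$\rho:=8\theta\le2^{-1-\Lambda/r}.\tag{18}$$
Let $\Pi$ denote any quantity bounded by a fixed polynomial in $N$ and $Dr/(\varepsilon\gamma)$. The numbers $\sigma,\tau,A,\theta$ and their reciprocals are all of this kind.

**Step 1: A band-limited penalty.** We construct a continuous $\psi\ge0$ such that:

(i) $\psi(t)\le\eta$ for $t\ge0$;

(ii) $(-t)_+\le\theta(1+\psi(t))$ for $t\ge-2D$;

(iii) $\hat\psi$ is supported on $[-6\tau,6\tau]$, and $\|\hat\psi\|_1\le\Pi n^{1/10}$.

Let $S(\zeta)=\sin\sqrt\zeta/\sqrt\zeta$, which is entire. Define
$$\kappa(v)=S\big(\tau^2v(v+A)\big)^6,\qquad Z=\theta\int_{-\theta}^0\kappa,\qquad\psi(t)=\frac1Z\int_0^{2D}a\,\kappa(t+a)\,da .$$

For $v>0$, we have $0\le\kappa(v)\le\min\{1,(\tau^2Av)^{-3}\}$. So $\int_0^\infty v\kappa(v)\,dv\le\frac32(\tau^2A)^{-2}$. On $[-\theta,-\theta/2]$, we have $\tau^2v(v+A)\le-L^2$, so $Z\ge\frac12\theta^2(\sinh L/L)^6$. Hence, for $t\ge0$,
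$$\psi(t)\le\frac1Z\int_0^\infty v\kappa(v)\,dv\le\frac{3L^2}{16\sinh^6L}\le e^{-L}.$$
This proves (i).

For $-2D\le t\le-\theta$, restrict the integral defining $\psi$ to $t+a\in[-\theta,0]$. This gives $\psi(t)\ge(-t-\theta)/\theta$ and proves (ii).

For complex $v$, one square root of $(v+A/2)^2-A^2/4$ lies within $A/2$ of $v+A/2$, since the distances to the two roots have product $A^2/4$. Using $|\sin w/w|\le e^{|\operatorname{Im}w|}$, we get
$$|\kappa(v)|\le e^{6\tau|\operatorname{Im}v|+3\tau A}=n^{1/10}e^{6\tau|\operatorname{Im}v|}.$$
Since $\kappa$ is symmetric about $-A/2$, it follows that $\|\kappa\|_1\le An^{1/10}+3/(\tau^2A)$.

By the Paley–Wiener theorem, an entire function of exponential type $6\tau$ that is square integrable on the real line has its Fourier transform supported on $[-6\tau,6\tau]$. This applies to $\kappa$, and the convolution $\psi$ inherits the support. Finally, $\|\hat\psi\|_\infty\le\|\psi\|_1=2D^2\|\kappa\|_1/Z$. This proves (iii).

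**Step 2: The scheme.** Start with $K_0=\mathbb B$, $M=I$, and the vectors $e_i$ with weights one. At the start of round $j$ we have a compact set $K_{j-1}\subseteq\mathbb B\cap M\mathbb B$. Quantize the batch by Proposition 1. For $w=Mu$ with $\|u\|\le1$, define
$$\hat\Phi_j(w)=\frac1m\sum_{k=1}^m\frac1{2\pi}\int\hat\psi(\xi)\exp\Big(\frac{\sigma^2\|u\|^2\xi^2}2+i\xi\,\frac{\hat z_k\cdot w-\gamma}{s_k}\Big)d\xi .$$
This function is real and continuous. By (6), its mean is
$$\Phi_j(w)=\mathbb E\,\psi\Big(\frac{z\cdot w-\gamma}{s(z)}\Big).$$

Set $K_j=\{w\in K_{j-1}:\hat\Phi_j(w)\le3\eta\}$. If $K_j$ does not span $\mathbb R^D$, stop with an arbitrary output. Otherwise apply Fact 1 to $\operatorname{conv}(K_j\cup-K_j)$ to obtain the next frame.

The ellipsoid is centered at zero. Its contact points are extreme points of the hull, so they lie in $K_j\cup-K_j$. Changing signs preserves (3), so we may assume $Mu_i\in K_j$.

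Let $W_j$ equal $Mu_i$ with probability $c_i/D$, and put $\bar w_j=\mathbb EW_j$. The new frame norm is $\|z\|_{(j)}=\mathbb E|z\cdot W_j|\le1$. The initial one satisfies $\|z\|_{(0)}\le D^{-1/2}$. The output is the normalization of
$$w^\circ=\sum_{j=1}^r\rho^{r-j}\bar w_j.$$

**Step 3: Statistical error.** Let $V=M\hat z/s$, so that $\hat z\cdot w/s=V\cdot u$. By (5) and (6), $\mathbb E\|V\|^2\le D^2+\sigma^2D$.

For each $|\xi|\le6\tau$, apply Fact 3 to the real and imaginary parts of $e^{i\xi(V\cdot u-\gamma/s)}$, after subtracting their values at $u=0$. Those values are bounded by one, so the expected uniform deviation of the empirical mean is at most $\Pi/\sqrt m$.

On the support of $\hat\psi$ we have $e^{\sigma^2\xi^2/2}\le n^{1/10}$. With (iii), this gives
$$\mathbb E\sup_{w\in M\mathbb B}|\hat\Phi_j(w)-\Phi_j(w)|\le\Pi\,n^{1/5-1/2}\le\frac\eta{20r},$$
where the last inequality uses (2). With probability at least $0.95$, the deviation is at most $\eta$ in every round. Assume this from now on.

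By (i), $\hat\Phi_j(w^*)\le2\eta$. By induction and continuity, each $K_j$ contains a neighborhood of $w^*$ in $\mathbb B$, so the scheme never stops early. Moreover, every $w\in K_j$ has $\Phi_j(w)\le4\eta$.

**Step 4: Telescoping.** Consider round $j$ and its frame. Since $w^*\in M\mathbb B$, (5) gives
$$\gamma\le z\cdot w^*\le\|Mz\|\le D\|z\|_{(j-1)}$$
almost surely. It follows that $\|z\|_{(j-1)}\ge1/n$, so $s\le2\|z\|_{(j-1)}$. It also follows that $(z\cdot w-\gamma)/s\ge-2D$ for all $w\in K_j$.

By Markov's inequality, outside a set of $z$ of probability $4\eta$ we have $\mathbb E_{W_j}\psi((z\cdot W_j-\gamma)/s)\le1$. For such $z$, property (ii) gives
$$\mathbb E_{W_j}(\gamma-z\cdot W_j)_+\le2\theta s\le\frac\rho2\|z\|_{(j-1)}.$$
This holds for all $j$ simultaneously outside a set of probability $4\eta r=\varepsilon$. Using $t=|t|-2(-t)_+$ for $j<r$, and $t\ge\gamma-(\gamma-t)_+$ for $j=r$, we get
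$$z\cdot\bar w_j\ge\|z\|_{(j)}-\rho\|z\|_{(j-1)}\quad(j<r),\qquad z\cdot\bar w_r\ge\gamma-\rho\|z\|_{(r-1)}.$$
Multiply by $\rho^{r-j}$ and add. The intermediate norms cancel, and (18) gives
$$z\cdot w^\circ\ge\gamma-\rho^r\|z\|_{(0)}\ge\gamma-\frac{2^{-\Lambda}}{2\sqrt D}=\frac\gamma2 .$$
Since $\|w^\circ\|\le2$, the normalized output has margin at least $\gamma/4$ on these examples. ∎
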